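# Optimal Error Bounds for Survival Analysis via Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-step algorithm of Yanagisawa & Akiyama (2025) turns any density estimator into an estimator of survival functions when the copula of the competing risks is known. Its existing guarantee covers two risks and decreases only logarithmically in the number $B$ of time bins. This paper determines its worst-case error, up to constants, for any number $K$ of risks. If the density estimate has error $\epsilon$ per cell, the copula has a continuous positive density, and the margins are Lipschitz with comparable tails, then the Wasserstein error is of order $(B\epsilon)^{1/K}+1/B$. No post-processing does better. We also give a bound that needs no tail condition, and exact rates for unequal polynomial tails. Finally, we find the minimax rate for individual survival functions over the whole time horizon and show that the algorithm attains it.

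## 1 Introduction

Conditional density estimation over a finite label set is a routine task for forests, boosting and neural networks. Survival analysis with $K$ competing risks asks for more. Of the latent times $T_1,\dots,T_K$, only the minimum $T$ and its index $\Delta$ are recorded, yet the target is the conditional law $\mu_k$ of each $T_k$. This target is not identifiable without information on the dependence (Tsiatis, 1975), and a standard remedy is to take the copula as known.

Yanagisawa & Akiyama (2025), henceforth YA, reduce the second task to the first. They estimate the law of $(T,\Delta)$ on $B$ time bins and then solve one system of copula equations per bin. Suppose that each cell probability is estimated within $\epsilon\le c_\epsilon/B$. On a unit horizon, their main theorem (Theorem 2 of the manuscript version, which we follow) states that for $K=2$,

$$W_1(\hat\mu_k,\mu_k)\lesssim B^{1+\tau}\epsilon+c_1\frac{B-b_0}{B\log B}.\tag{1}$$

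Here $b_0$ is the last grid index at which both survival functions are at least $\delta_0/(\tau\log B)$, for constants $\delta_0,\tau>0$. Their tail condition requires both to be at most $c_1/\log B$ at that index.

This guarantee has three limitations. First, it covers only two risks, and its second term is always at least of order $1/\log^2B$. Second, the tail condition excludes risks that decay at different speeds. Third, it does not determine how to choose $B$ or whether the method is minimax optimal, both of which YA leave open. We answer the following questions.

**Q1: Is the two-step algorithm an optimal post-processing for every $K$?** Yes. For comparable tails its error is $O((B\epsilon)^{1/K}+1/B)$, and every post-processing incurs this error (Theorem 1). It is also optimal for polynomial tails with different exponents (Theorem 3).

**Q2: Can the tail condition be removed?** Yes. The algorithm is Lipschitz stable in a weighted uniform norm, with no tail condition and no restriction on $\epsilon$ (Theorem 2). A special case is (1) with $\log B$ in place of $B^\tau$.

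**Q3: Does the algorithm attain the statistical minimax rate?** Yes, with a histogram in the first step and any $B\ge\sqrt N$, where $N$ is the sample size (Theorem 4). The rate has a phase transition governed by the tails. Our bounds match in all regimes, including the logarithm at the transition.

Step 2 descends from the copula-graphic estimator (Zheng & Klein, 1995; Carrière, 1995). For Archimedean copulas that estimator has a closed form, which underlies its large-sample theory (Rivest & Wells, 2001) and its extensions to covariates (Braekers & Veraverbeke, 2005; Sujica & Van Keilegom, 2015) and several risks (Lo & Wilke, 2010). For two independent risks, Gill (1983) and Chen & Lo (1997) studied the Kaplan–Meier estimator on the whole line, where the tails affect the rate. The weight in Theorem 2 is the analogue of the one used for that estimator by Bitouzé et al. (1999). Without censoring, conditional Wasserstein minimax rates are known (Park et al., 2026). To our knowledge, the sharp bounds below are new. They allow an arbitrary first step, non-Archimedean copulas, and a loss that extends to the end of the support.

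The proofs rest on a change of coordinates in which the linearized Step 2 is an $\ell_1$ contraction, so that errors are not amplified from bin to bin. We borrow three classical ideas: Shapley's (1953) random-order formula, Doeblin's minorization argument, and the principle that monotone mass-preserving maps contract $L^1$ (Crandall & Tartar, 1980).

## 2 Preliminaries

Let $K,B\ge2$ and $T_k\in(0,1]$. A different horizon only rescales $W_1$. Write $\zeta_b=b/B$, $\bar t=1-t$ and $\bar\zeta_b=1-\zeta_b$. The feature vector $x$ is fixed and suppressed until Section 5. Let $F_k$ be the CDF of $\mu_k$, and put

$$S_k=1-F_k,\qquad s_b=(S_k(\zeta_b))_{k\in[K]},\qquad H_b=\Pr(T>\zeta_b).$$

We use the identity $W_1(\hat\mu_k,\mu_k)=\int_0^1|\hat F_k-F_k|$ (Vallender, 1974). The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and its induced operator norm. Constants in $\lesssim$ and $\asymp$ may depend on $K$, the copula, and the parameters of the assumptions in force. They do not depend on $B$, $\epsilon$, $N$ or the particular margins.

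**Censored Joint Distribution (CJD).** Following YA, we describe the binned observation by the vectors $r_b\in\mathbb R^K$, $b\in[B]$, with entries

$$r_{b,k}=\Pr(\zeta_{b-1}<T\le\zeta_b,\ \Delta=k).$$

**Survival Copula.** Let $\overline C$ be the survival copula of the latent times, and let $\nu$ be the measure with CDF $\overline C$. We realize the model with $U\sim\nu$ so that $T_k>t$ exactly when $U_k<S_k(t)$. For the box $R(s)=\prod_k[0,s_k)$ we have $\nu(R(s))=\overline C(s)$, and $H_b=\overline C(s_b)$.

## 3 Two-Step Algorithm

We recall the algorithm of YA with their default weights.

### 3.1 Step 1: Estimating the CJD

A density estimator returns a probability distribution $\hat r$ on $[B]\times[K]$. As in YA, its accuracy is described by

$$|\hat r_{b,k}-r_{b,k}|\le\epsilon\quad\text{for all }b,k.\tag{2}$$

Some of our bounds need only the cumulative error

$$\eta=\max_{b,k}\Big|\sum_{i>b}(\hat r_{i,k}-r_{i,k})\Big|\le B\epsilon.$$

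### 3.2 Step 2: Recovering the Margins

For $0\le s\le a\le\mathbf 1$ and $u\in R(a)$, let $J(u)=\{j:u_j\ge s_j\}$. With $0/0=0$, define

$$g_k(s|a)=\int_{R(a)}\frac{\mathbb 1\{k\in J(u)\}}{|J(u)|}\,d\nu(u),\qquad\text{so that}\qquad\sum_kg_k(s|a)=\overline C(a)-\overline C(s).\tag{3}$$

Risks that fall in the same bin thus share its probability equally. This is YA's inclusion–exclusion formula, because $\sum_{i=0}^{m-1}\binom{m-1}{i}(-1)^i/(i+1)=1/m$.

Starting from $\hat s_0=\mathbf 1$, the algorithm solves

$$g(\hat s_b|\hat s_{b-1})=\hat r_b,\qquad0\le\hat s_b\le\hat s_{b-1},\qquad b=1,\dots,B-1.\tag{4}$$

A solution always exists (Lemma 1), and our results hold for every solution. The output $\hat\mu_k$ has CDF $\hat F_k=1-\hat s_{b,k}$ on $[\zeta_b,\zeta_{b+1})$, with $\hat F_k(1)=1$.

## 4 Theoretical Analysis

**Assumption 1.** *We consider the following conditions.*

1. *(Bounded increments.) $F_k(\zeta_b)-F_k(\zeta_{b-1})\le c_0/B$ for all $b,k$.*
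2. *(Copula.) The measure $\nu$ has a continuous density on $[0,1]^K$ with values in $[\ell,L]$, where $\ell>0$.*
3. *(Comparable tails.) For some $c_2\ge1$, $S_j(t)\le c_2S_k(t)$ for all $j,k,t$.*

The first condition is YA's. The second is implied by their copula condition, which also involves the pure second derivatives.

The third follows from their tail condition if that holds for all large $B$, as when one lets $B\to\infty$ in (1). Indeed, whenever $\min_kS_k(t)<\delta_0/(\tau\log B)$, their condition gives $\max_kS_k(t)\le c_1/\log B$, and we take $B$ as large as the first inequality permits. Their condition at a single $B$ is covered by Theorem 2.

To state optimality for a class $\mathcal F$ of margins, let

$$\mathcal E_k(\mathcal F)=\inf_\Phi\ \sup\ W_1(\Phi(\hat r),\mu_k).$$

The supremum is over margins in $\mathcal F$ and distributions $\hat r$ satisfying (2). The infimum is over all maps $\Phi$, which may use the copula, $\epsilon$ and $\mathcal F$.

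**Theorem 1.** *(Optimal error.) Under Assumption 1, for every $k\in[K]$,*

$$W_1(\hat\mu_k,\mu_k)\le\sup_t|\hat F_k(t)-F_k(t)|\lesssim\eta^{1/K}+\frac1B\le(B\epsilon)^{1/K}+\frac1B.$$

*Conversely, fix any copula satisfying condition 2, and let $\mathcal F_0$ be the class of margins satisfying conditions 1 and 3, with $c_0\ge2$. If $B\epsilon\le1$, then $\mathcal E_k(\mathcal F_0)\asymp(B\epsilon)^{1/K}+1/B$.*

All proofs are in the appendices. For a given $\epsilon$, the best grid has $B\asymp\epsilon^{-1/(K+1)}$ and gives error $\epsilon^{1/(K+1)}$. In contrast, no choice of $B$ makes (1) a power of $\epsilon$.

The next result drops condition 3. Let $G_k=\prod_{j\ne k}S_j$.

**Theorem 2.** *(Arbitrary tails.) Under conditions 1 and 2,*

$$\sup_tG_k(t)\,|\hat F_k(t)-F_k(t)|\lesssim\eta+\frac{c_0}B,$$

*with a constant depending only on $K$ and $L/\ell$. Hence, whenever $G_k(t_0)>0$,*

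$$W_1(\hat\mu_k,\mu_k)\lesssim\Big(\eta+\frac{c_0}B\Big)\int_0^1\frac{dt}{G_k(t\wedge t_0)}+(1-t_0)S_k(t_0).$$

Under YA's hypotheses, the choice $t_0=\zeta_{b_0}$ gives

$$W_1(\hat\mu_k,\mu_k)\lesssim B\epsilon\log B+\frac{\log B}B+c_1\frac{B-b_0}{B\log B}.$$

The last term absorbs the middle one, since $c_0(B-b_0)/B\ge S_k(\zeta_{b_0})\gtrsim1/\log B$. Thus Theorem 2 contains (1).

For unequal polynomial tails we can again identify the exact order. Fix $\alpha_1,\dots,\alpha_K\ge1$ and put $\alpha=\sum_j\alpha_j$. Let $\mathcal F_\Lambda$ be the class of margins whose densities satisfy

$$\Lambda^{-1}\bar t^{\,\alpha_j-1}\le f_j(t)\le\Lambda\bar t^{\,\alpha_j-1},\qquad j\in[K].$$

For $y\in(0,1]$, define

$$\psi_\theta(y)=\begin{cases}y&\text{if }\theta>1,\\ y\log(e/y)&\text{if }\theta=1,\\ y^\theta&\text{if }\theta<1.\end{cases}$$

**Theorem 3.** *(Polynomial tails.) Suppose that condition 2 holds and $0<B\epsilon\le1$. For margins in $\mathcal F_\Lambda$,*

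$$W_1(\hat\mu_k,\mu_k)\lesssim\psi_\theta(B\epsilon)+\frac1B,\qquad\theta=\frac{1+\alpha_k}{\alpha-1}.$$

*If $\Lambda$ is a sufficiently large constant, $\mathcal E_k(\mathcal F_\Lambda)$ has the same order as this bound.*

For densities bounded above and below, the first term is $B\epsilon$ when $K=2$, $B\epsilon\log(e/(B\epsilon))$ when $K=3$, and $(B\epsilon)^{2/(K-1)}$ when $K\ge4$.

Convergence itself does not require condition 2. Let $\pi_b$ be the probability that $T>\zeta_b$ and at least two latent times lie in the bin of $T$.

**Proposition 1.** *(Arbitrary copulas.) For every copula, all margins and all $b<B$,*

$$\nu\big(R(\hat s_b)\,\triangle\,R(s_b)\big)\le KB\epsilon+2\pi_0.$$

*If $\nu$ has an almost everywhere positive density and each $S_j$ is continuous on $[0,1]$ and positive on $[0,1)$, then $W_1(\hat\mu_k,\mu_k)\to0$ as $B\to\infty$ and $B\epsilon\to0$.*

This covers nonsingular Gaussian copulas, Gumbel copulas, and Clayton copulas with positive parameter.

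## 5 Minimax Rates

We now observe $N\ge2$ independent copies of $(X,T,\Delta)$. The feature $X$ has an arbitrary law $P_X$ on $[0,1]^d$, and $d=0$ means that there are no features.

**Assumption 2.** *Given $X=x$, the survival copula is a fixed $\overline C$ satisfying condition 2, and the margins belong to $\mathcal F_\Lambda$. For some $\beta\in(0,1]$, the cumulative hazards are Hölder in the feature:*

$$|\log S_j(t|x)-\log S_j(t|x')|\le\Lambda\|x-x'\|_\infty^\beta\qquad\text{for all }j,\ x,\ x'\text{ and }t<1.$$

**Theorem 4.** *(Minimax rate.) Let $\rho=\beta/(2\beta+d)$, and let $\Lambda$ be a sufficiently large constant. Taking the infimum over all estimators and the supremum over all laws satisfying Assumption 2,*

$$\inf\sup\ \mathbb E\int W_1(\hat\mu_{k|x},\mu_{k|x})\,dP_X(x)\asymp\begin{cases}N^{-\rho}&\text{if }\alpha\rho<1+\alpha_k,\\ N^{-\rho}\log N&\text{if }\alpha\rho=1+\alpha_k,\\ N^{-(1+\alpha_k)/\alpha}&\text{if }\alpha\rho>1+\alpha_k.\end{cases}$$

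*The two-step algorithm attains this rate for every $B\ge\sqrt N$ when Step 1 is the histogram of Appendix C.*

The first regime has the same rate as the uncensored problem (Park et al., 2026). In the third, the rate is set by the late times at which almost nobody remains at risk, and the exponent no longer involves $d$ or $\beta$.

For densities bounded above and below, the transition occurs at $K=4+2d/\beta$. Without features, the rate is then $N^{-1/2}$ for $K\le3$, $N^{-1/2}\log N$ for $K=4$, and $N^{-2/K}$ for $K\ge5$. With this first step, refining the time grid never worsens the rate.

## 6 Conclusion

The two-step algorithm is rate optimal for any number of risks, both as a post-processing and as a statistical estimator. Our sharp rates require a copula density bounded above and below, and the histogram uses $\alpha$ and $\beta$. Sharp rates for tail-dependent copulas and adaptation to unknown exponents are not addressed here.

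## A Properties of Step 2

For $J\subseteq[K]$, let $a^J$ have coordinates $s_j$ for $j\in J$ and $a_j$ otherwise. Order $[K]$ uniformly at random, let $P$ be the set of predecessors of $k$, and put $P^+=P\cup\{k\}$. A point $u\in R(a)$ lies in $R(a^P)\setminus R(a^{P^+})$ exactly when $k$ is the first member of $J(u)$. Therefore

$$g_k(s|a)=\mathbb E\big[\overline C(a^P)-\overline C(a^{P^+})\big].\tag{5}$$

In particular, $g$ is continuous.

### A.1 Existence and Comparison

**Lemma 1.** *For any copula, the following hold.*

*(a) If $y\ge0$ and $\sum_ky_k\le\overline C(a)$, then $g(s|a)=y$ has a solution with $0\le s\le a$.*

*(b) $\nu(R(s)\triangle R(s'))\le\nu(R(a)\triangle R(a'))+\|g(s|a)-g(s'|a')\|$.*

*Proof.* (a) Map $s$ to the coordinatewise projection of $s+g(s|a)-y$ onto $\prod_k[0,a_k]$. Brouwer's theorem gives a fixed point. If $g_k>y_k$ there, then $s_k=a_k$ and so $g_k=0$, a contradiction. Hence $g\le y$. If some $g_k<y_k$, then $s_k=0$, and (3) gives $\sum_jg_j=\overline C(a)\ge\sum_jy_j$, again a contradiction.

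(b) Let $I=\{k:s'_k>s_k\}$. Define $J'(u)$ from $s'$ as $J(u)$ is defined from $s$. Put $h=\mathbb 1_{R(a)}|J\cap I|/|J|$ and $h'=\mathbb 1_{R(a')}|J'\cap I|/|J'|$. We claim that

$$\mathbb 1_{R(s')\setminus R(s)}\le\mathbb 1_{R(a')\setminus R(a)}+h-h'.$$

Outside $R(a')$, the left side and $h'$ vanish. On $R(a')\setminus R(a)$, the claim holds because $h'\le1$, and $h'=0$ on $R(s')$. On $R(a)\cap R(a')$, we have $J'\cap I\subseteq J\cap I$ and $J\setminus I\subseteq J'\setminus I$, so $h\ge h'$. If such a point also lies in $R(s')\setminus R(s)$, then $J'=\emptyset$ and $\emptyset\ne J\subseteq I$, so $h-h'=1$.

Integrating the claim gives

$$\nu(R(s')\setminus R(s))\le\nu(R(a')\setminus R(a))+\sum_{k\in I}\big(g_k(s|a)-g_k(s'|a')\big).$$

Add the symmetric inequality, whose index set is disjoint from $I$. ∎

By (a), (3) and induction, (4) is solvable and $\overline C(\hat s_b)=\sum_{i>b}\mathbf 1^\top\hat r_i$. Under condition 2, part (b) shows that $\hat s_b$ is unique whenever this sum is positive.

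### A.2 Linearization

Assume condition 2. Put $\kappa=L/\ell$ and $\overline C_j=\partial_j\overline C$, and let $\omega$ be the modulus of continuity of the density. Since $\ell\le1\le L$, both $L$ and $1/\ell$ are at most $\kappa$. For $i\ne j$, each of

$$\frac{\overline C(u)}{\prod_lu_l},\qquad m_j(u):=\frac{\overline C_j(u)}{\prod_{l\ne j}u_l},\qquad\frac{\partial_i\overline C_j(u)}{\prod_{l\ne i,j}u_l}\tag{6}$$

is an average of the density, so it lies in $[\ell,L]$. Consequently,

$$\kappa^{-1}\le\frac{\partial\log\overline C}{\partial\log u_j}\le\kappa,\qquad0\le\frac{\partial\log\overline C_j}{\partial\log u_i}\le\kappa.\tag{7}$$

Extend the density continuously to $[0,\infty)^K$. Then (5) defines a $C^1$ function of all positive $s$ and $a$.

For $0<s\le a\le\mathbf 1$, put

$$q_k=\frac{s_k}{a_k},\quad p_k=1-q_k,\quad q=\prod_kq_k,\quad p=\sum_kp_k,\quad\xi=\sum_kp_k\,\omega(a_k),$$

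and define the matrices

$$A_{kj}=\frac{\partial g_k/\partial a_j}{\overline C_j(a)},\qquad M_{kj}=-\frac{\partial g_k/\partial s_j}{\overline C_j(s)}.$$

Let $\|\cdot\|_0$ denote the $\ell_1$ operator norm restricted to vectors whose entries sum to zero.

**Lemma 2.** *The matrix $M$ is invertible, and*

*(a) $\|M^{-1}\|\le1$, $\ \|A-I\|\le2\kappa p$, and $\|M^{-1}-I\|\le4\kappa p$;*

*(b) $\|M^{-1}A\|_0\le1-p/(\kappa K)$;*

*(c) $\|M^{-1}A\|_0\le q+2K\xi/\ell$.*

*Proof.* Differentiating (5) gives, for $j\ne k$,

$$A_{kk}=\frac{\mathbb E\,\overline C_k(a^P)}{\overline C_k(a)},\qquad A_{kj}=\frac{\mathbb E\big[\mathbb 1_{j\notin P}\big(\overline C_j(a^P)-\overline C_j(a^{P^+})\big)\big]}{\overline C_j(a)},$$

$$M_{kk}=\frac{\mathbb E\,\overline C_k(a^{P^+})}{\overline C_k(s)},\qquad M_{kj}=-\frac{\mathbb E\big[\mathbb 1_{j\in P}\big(\overline C_j(a^P)-\overline C_j(a^{P^+})\big)\big]}{\overline C_j(s)}.$$

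Differentiating the sum in (3) shows that every column of $A$ and of $M$ sums to one.

(a) By (6), $0\le A_{kj}\le\kappa p_k$ and $0\le-M_{kj}\le\kappa p_k/q$ for $j\ne k$. Hence

$$\|Mz\|\ge\sum_j\Big(M_{jj}-\sum_{k\ne j}|M_{kj}|\Big)|z_j|=\|z\|,$$

which gives invertibility and $\|M^{-1}\|\le1$. The entry bounds and column sums also give $\|A-I\|\le2\kappa p$ and $\|M-I\|\le2\kappa p/q$. Since $q\ge1-p$, we obtain $\|M^{-1}-I\|\le\min(2,2\kappa p/q)\le4\kappa p$.

(b) The event $P=\emptyset$ has probability $1/K$. Keeping only this event and using (6) gives $A_{kj}\ge p_k/(\kappa K)$ for all $j$, including $j=k$. Subtract $p_k/(\kappa K)$ from every entry of row $k$. This leaves the action of $A$ on zero-sum vectors unchanged, and produces a nonnegative matrix with column sums $1-p/(\kappa K)$. Now use $\|M^{-1}\|\le1$.

(c) Changing a coordinate $i\ne j$ from $a_i$ to $s_i$ changes $m_j$ by at most $p_i\omega(a_i)$. Indeed, the average over $[0,a_i]$ is a mixture of the averages over $[0,s_i]$ and $[s_i,a_i]$ with weights $q_i$ and $p_i$, and these two averages differ by at most $\omega(a_i)$.

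Put $q_J=\prod_{i\in J}q_i$ and

$$h_j(J)=\begin{cases}\overline C_j(a^J)/\overline C_j(a)=q_J\,m_j(a^J)/m_j(a)&\text{if }j\notin J,\\ q\,\overline C_j(a^J)/\overline C_j(s)=q_J\,m_j(a^J)/m_j(s)&\text{if }j\in J.\end{cases}$$

In each case the two arguments of $m_j$ have the same $j$th coordinate, so $|h_j(J)-q_J|\le\xi/\ell$. For all $j$ and $k$, the formulas above give

$$A_{kj}-qM_{kj}=\mathbb E[h_j(P)-h_j(P^+)].$$

This is within $2\xi/\ell$ of $y_k:=\mathbb E[q_P-q_{P^+}]$, which does not depend on $j$. Thus $A=qM+y\mathbf 1^\top+E$ with $\|E\|\le2K\xi/\ell$. If $\mathbf 1^\top w=0$, then $M^{-1}Aw=qw+M^{-1}Ew$, which proves (c). ∎

## B Proofs of the Upper Bounds

### B.1 Propagation of Errors

Let $r^*_b=g(s_b|s_{b-1})$ for $b\in[B]$. This is the input for which the true margins solve (4). It is the CJD obtained by redrawing $\Delta$ uniformly among the risks in the bin of $T$. Hence

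$$\sum_{i>b}\|r^*_i-r_i\|\le2\pi_b.\tag{8}$$

Under condition 2, a union bound over pairs of risks gives

$$\pi_b\le L\sum_{i>b}\sum_{j<k}(s_{i-1,j}-s_{i,j})(s_{i-1,k}-s_{i,k})\prod_{l\ne j,k}s_{i-1,l}.\tag{9}$$

For $\gamma\in(0,1]$ and $H_b>0$, define

$$D_i=\sum_{i'>i}(\hat r_{i'}-r^*_{i'}),\qquad e_b=\max_{0\le i\le b}\Big(\frac{H_i}{H_b}\Big)^{\gamma}\frac{\|D_i\|}{H_i}.$$

The sequence $e_b$ is nondecreasing. Theorems 1–4 all follow from the next estimate, with different choices of $\gamma$.

**Proposition 2.** *Assume condition 2, $H_b>0$ and $e_b\le1/2$. If $\gamma<1$, assume also that $H_i\ge h_*H_{i-1}$ for $1\le i\le b$, where $h_*>0$. Then*

$$|\hat s_{b,k}-s_{b,k}|\lesssim e_b\,s_{b,k}.$$

*For $\gamma=1$ the constant depends only on $K$ and $\kappa$. Otherwise it depends on $K$, the copula, $\gamma$ and $h_*$.*

*Proof.* **Interpolation.** For $\lambda\in[0,1]$, run Step 2 on the distribution $r^*+\lambda(\hat r-r^*)$, and call the solution $s^\lambda_i$. For $i\le b$ we have $\|D_i\|\le H_i/2$, so

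$$\overline C(s_i^\lambda)=H_i+\lambda\mathbf 1^\top D_i\in[H_i/2,\,3H_i/2].\tag{10}$$

Thus $s_i^\lambda$ is positive and unique, with $s_i^0=s_i$ and $s_i^1=\hat s_i$. By induction on $i$, compactness and uniqueness make it continuous in $\lambda$. Since $M$ is invertible, the implicit function theorem then makes it $C^1$.

Fix $\lambda$, and put

$$z_{i,k}=\overline C_k(s_i^\lambda)\,\frac{ds^\lambda_{i,k}}{d\lambda},\qquad w_i=z_i-D_i.$$

By (10), $\mathbf 1^\top w_i=0$. Also $w_0=-D_0$.

Let $A_i,M_i,p^{(i)},q^{(i)},\xi^{(i)}$ be the quantities of Lemma 2 at $(s,a)=(s_i^\lambda,s_{i-1}^\lambda)$. Differentiating the equation for bin $i$ gives $A_iz_{i-1}-M_iz_i=D_{i-1}-D_i$. Equivalently,

$$w_i=M_i^{-1}A_iw_{i-1}+M_i^{-1}(A_i-I)D_{i-1}+(M_i^{-1}-I)D_i.$$

By Lemma 2(a),

$$\|w_i\|\le\|M_i^{-1}A_i\|_0\,\|w_{i-1}\|+6\kappa p^{(i)}\max(\|D_{i-1}\|,\|D_i\|).\tag{11}$$

We show that $\|w_b\|\lesssim e_bH_b$.

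**The case $\gamma=1$.** Here $\|D_i\|\le e_bH_b$ for all $i\le b$. Induction using (11) and Lemma 2(b) gives $\|w_i\|\le6\kappa^2Ke_bH_b$.

**The case $\gamma<1$.** Put $\Pi_i=\prod_ks^\lambda_{i,k}$. By (6) and (10), $\Pi_i\asymp H_i$ and

$$q^{(i)}=\Pi_i/\Pi_{i-1}\ge q_*:=h_*/(3\kappa).$$

Let $y_i=\log(1/q^{(i)})$, so that $y_i\ge p^{(i)}$. Choose $\delta>0$ with $2K\omega(\delta)/(\ell q_*)\le\gamma/2$. Separating the coordinates with $s^\lambda_{i-1,k}\le\delta$ from the others gives

$$\xi^{(i)}\le\omega(\delta)\,y_i+\frac L\delta\,\|s^\lambda_{i-1}-s^\lambda_i\|.$$

The last norms sum to at most $K$, by monotonicity. Lemma 2(c) gives $\|M_i^{-1}A_i\|_0\le\exp\big(-y_i+2K\xi^{(i)}/(\ell q_*)\big)$, and hence

$$\prod_{i<i'\le b}\|M_{i'}^{-1}A_{i'}\|_0\lesssim(\Pi_b/\Pi_i)^{1-\gamma/2}.$$

By the definition of $e_b$ and the bound $q^{(i)}\ge q_*$, both $\|D_{i-1}\|$ and $\|D_i\|$ are $O(e_b\Pi_b^\gamma\Pi_i^{1-\gamma})$. Iterating (11) therefore yields

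$$\|w_b\|\lesssim e_b\Pi_b\Big(1+\sum_{i=1}^by_i\,(\Pi_b/\Pi_i)^{\gamma/2}\Big).$$

Since $y_i=\int_{\Pi_i}^{\Pi_{i-1}}dv/v$, the sum is at most $q_*^{-1}\int_{\Pi_b}^1(\Pi_b/v)^{\gamma/2}\,dv/v\le2/(\gamma q_*)$.

**Conclusion.** In both cases $\|z_b\|\le\|w_b\|+\|D_b\|\lesssim e_bH_b$. By (7) and (10),

$$\Big|\frac d{d\lambda}\log s^\lambda_{b,k}\Big|\le\frac{2\kappa\|z_b\|}{H_b}\lesssim e_b.$$

Integrate over $\lambda$ and exponentiate, using $e_b\le1/2$. ∎

### B.2 Consequences

Under condition 1, passing from a grid point to the rest of its bin costs at most $c_0/B$. The same holds in $\mathcal F_\Lambda$ with $c_0=\Lambda$. It therefore suffices to control the errors at grid points.

*Proof of the upper bound in Theorem 1.* Put $\sigma_b=s_{b,1}$. Then $s_{b,k}\asymp\sigma_b$ and $H_b\asymp\sigma_b^K$. By (8) and (9), $\|D_b\|\lesssim\eta+\sigma_b^{K-1}/B$. With $\gamma=1/K$, this gives

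$$e_b\lesssim\eta\,\sigma_b^{-K}+(B\sigma_b)^{-1}.$$

Let $\delta=\eta^{1/K}+1/B$, and let $\Gamma\ge\max(1,c_0)$ be a large constant. We may assume $\Gamma\delta\le1$, since otherwise the claim is trivial.

If $\sigma_b\ge\Gamma\delta$, then $e_b\lesssim\delta/\sigma_b$, so $e_b\le1/2$ for large $\Gamma$. Moreover, $\sigma_{i-1}\le2\sigma_i$ for $i\le b$. Proposition 2 gives $|\hat s_{b,k}-s_{b,k}|\lesssim\delta$.

At the last such index we have $\sigma_b\le2\Gamma\delta$, so both $s_{b,k}$ and $\hat s_{b,k}$ are $O(\delta)$. By monotonicity, they remain so at all later indices. ∎

*Proof of Theorem 2.* By (8) and (9), $\|D_i\|\le\bar D:=K\eta+LK^2c_0/B$ for all $i$. We may assume $\bar D\le1/2$. Given $b<B$, let $i\le b$ be the last index with $H_i\ge2\bar D$. Proposition 2 with $\gamma=1$, together with $H_i\ge\ell s_{i,k}G_k(\zeta_i)$, gives

$$G_k(\zeta_i)\,|\hat s_{i,k}-s_{i,k}|\lesssim\bar D.$$

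If $i=b$, this is the desired bound. Otherwise $H_i\le H_{i+1}+Kc_0/B\le3\bar D$. Then $G_k(\zeta_i)s_{i,k}$ and $G_k(\zeta_i)\hat s_{i,k}$ are both $O(\bar D)$, and monotonicity transfers these bounds to $b$. As $G_k$ is nonincreasing, the first claim follows.

For $t>t_0$, monotonicity gives $|\hat F_k(t)-F_k(t)|\le S_k(t_0)+|\hat F_k(t_0)-F_k(t_0)|$. Integration proves the second claim. ∎

For margins in $\mathcal F_\Lambda$, we have $s_{b,k}\asymp\bar\zeta_b^{\alpha_k}$ and $H_b\asymp\bar\zeta_b^\alpha$. Since $\alpha\ge2$, (9) gives

$$\pi_b\lesssim B^{-2}\sum_{i>b}\bar\zeta_{i-1}^{\,\alpha-2}\le\bar\zeta_b^{\,\alpha-1}/B.\tag{12}$$

**Lemma 3.** *Assume condition 2 and margins in $\mathcal F_\Lambda$. For each fixed $\gamma$,*

$$W_1(\hat\mu_k,\mu_k)\lesssim\frac1B+\frac1B\sum_{b=0}^{B-1}\bar\zeta_b^{\alpha_k}\min(1,e_b).\tag{13}$$

*Moreover, for fixed $a>0$ and all $y\in(0,1]$,*

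$$\frac1B\sum_{b=0}^{B-1}\bar\zeta_b^{\alpha_k}\min(1,y\bar\zeta_b^{-a})\lesssim\int_0^1v^{\alpha_k}\min(1,yv^{-a})\,dv\asymp\psi_{(1+\alpha_k)/a}(y).\tag{14}$$

*Proof.* For $1\le i<B$ we have $\bar\zeta_i\ge\bar\zeta_{i-1}/2$, so $H_i\gtrsim H_{i-1}$. Proposition 2 therefore bounds the error at $b$ by $O(\bar\zeta_b^{\alpha_k}e_b)$ as long as $e_b\le1/2$.

Suppose that $b'<B$ is the first index with $e_{b'}>1/2$. All errors from $b'$ onward are $O(\bar\zeta_{b'}^{\alpha_k})$, by monotonicity and the bound at $b'-1$, or trivially if $b'=0$. Their total contribution is $O(\bar\zeta_{b'}^{1+\alpha_k})$, which is $O(B^{-1}\sum_{b\ge b'}\bar\zeta_b^{\alpha_k})$. This proves (13).

For (14), compare each summand with the integral over $[\bar\zeta_b-1/(2B),\bar\zeta_b]$, on which $v\asymp\bar\zeta_b$. Then evaluate the integral by splitting it at $v=y^{1/a}$. ∎

*Proof of the upper bound in Theorem 3.* By (2), (8) and (12),

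$$\|D_i\|\lesssim B\epsilon\,\bar\zeta_i+\bar\zeta_i^{\,\alpha-1}/B.$$

With $\gamma=1/\alpha$, we obtain $e_b\lesssim B\epsilon\,\bar\zeta_b^{\,1-\alpha}+(B\bar\zeta_b)^{-1}$. The second term contributes $O(1/B)$ to (13), because $\alpha_k\ge1$. For the first, apply (14) with $y=B\epsilon$ and $a=\alpha-1$. ∎

*Proof of Proposition 1.* Iterating Lemma 1(b) and using (8) proves the inequality.

Under the additional hypotheses, the law of $(T_1,\dots,T_K)$ is absolutely continuous with respect to the product of its atomless margins. Ties therefore have probability zero, and $\pi_0\to0$.

For fixed $\delta>0$, the $\nu$-masses of all cubes of side $\delta$ in $[0,1]^K$ are bounded below by a positive constant, since each contains a cube of a fixed finer grid. So eventually no $R(\hat s_b)\triangle R(s_b)$ contains such a cube. When $\min_js_{b,j}\ge2\delta$, this first forces $\hat s_{b,j}>s_{b,j}-\delta$ for all $j$, and then $\hat s_{b,j}<s_{b,j}+\delta$ for all $j$. Hence $\hat F_k(t)\to F_k(t)$ for every $t<1$, and dominated convergence finishes the proof. ∎

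## C Bound on the Step 1 Error

This appendix proves the upper bound in Theorem 4.

### C.1 A Histogram Estimator

Fewer individuals are at risk at later times, so the histogram uses wider feature cells there. For $m\ge0$, let block $m$ consist of the bins $i$ with $2^{-m-1}<\bar\zeta_{i-1}\le2^{-m}$. Put

$$h_m=2^{-m\alpha},\qquad N_m=Nh_m,\qquad J_m=\lceil N_m^{1/(2\beta+d)}\rceil.$$

Partition $[0,1]^d$ into $J_m^d$ equal cubes. For a bin $i$ in block $m$, let $\tilde r_{i,k|x}$ be the empirical frequency of cell $(i,k)$ among the observations whose feature lies in the cube containing $x$. Set it to zero if there are no such observations.

Step 1 returns $\hat r=\tilde r/Z$, where $Z=\sum_{i,k}\tilde r_{i,k|x}$. If $Z=0$, it returns any fixed distribution.

### C.2 Bias

Let $\overline V_k(t|x)=\Pr(T>t,\Delta=k\mid x)$.

**Lemma 4.** *Under Assumption 2, $|\overline V_k(t|x)-\overline V_k(t|x')|\lesssim\|x-x'\|_\infty^\beta\,\bar t^{\,\alpha}$.*

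*Proof.* Put $\delta=\|x-x'\|_\infty^\beta\le1$. Define $t_v$ and $t'_v$ by $S_k(t_v|x)=S_k(t'_v|x')=v$. Conditioning on $U_k$ gives

$$\overline V_k(t|x)=\int_0^{S_k(t|x)}\overline C_k\big(S(t_v|x)\big)\,dv.\tag{15}$$

All marginal hazards are of order $1/\bar t$. Hence, for every $j$,

$$\Big|\log\frac{S_j(t_v|x)}{S_j(t'_v|x)}\Big|\lesssim\Big|\log\frac{S_k(t_v|x)}{S_k(t'_v|x)}\Big|=\Big|\log\frac{S_k(t'_v|x')}{S_k(t'_v|x)}\Big|\lesssim\delta.$$

Thus $S(t_v|x)$ and $S(t'_v|x')$ agree in coordinate $k$, and agree up to factors $e^{O(\delta)}$ in the others. By (7), the integrands in (15) for $x$ and $x'$ have ratio $e^{O(\delta)}$. On their ranges of integration they are $O(\bar t^{\,\alpha-\alpha_k})$. The upper limits are $O(\bar t^{\,\alpha_k})$ and differ by $O(\delta\bar t^{\,\alpha_k})$. The claim follows. ∎

### C.3 Risk

Below, $\mathbb E$ averages over both the sample and an independent $x\sim P_X$. Define

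$$Y_m=\max_b\Big\|\sum_{i>b,\ i\text{ in block }m}(\tilde r_{i|x}-r_{i|x})\Big\|.$$

We claim that

$$\mathbb EY_m\lesssim h_mN_m^{-\rho}.\tag{16}$$

Block $m$ has conditional probability $O(h_m)$, so $\mathbb EY_m\lesssim h_m$. This proves (16) when $N_m<1$.

Suppose that $N_m\ge1$, and condition on $x$ and on the number $n$ of observations in its cube $Q$. These observations are i.i.d. from the mixture of the conditional laws over $Q$. By Lemma 4, the bias is $O(J_m^{-\beta}h_m)$.

For $n\ge1$, let $n'$ count those with label $k$ and time in block $m$. It is binomial with mean $O(nh_m)$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected uniform error of an empirical CDF of $n'$ points by $O(1/\sqrt{n'})$. Applying it conditionally on $n'$ bounds the expected sampling error by a constant times

$$\frac{\mathbb E\sqrt{n'}+\mathbb E|n'-\mathbb En'|}{n}\lesssim\sqrt{\frac{h_m}{n+1}}.$$

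The last expression also bounds $Y_m$ up to a constant when $n=0$. Given $Q$, the binomial variable $n$ satisfies $\mathbb E[1/(n+1)]\le1/(NP_X(Q))$. Summing over $Q$ and using Cauchy–Schwarz gives

$$\mathbb EY_m\lesssim J_m^{-\beta}h_m+\sqrt{h_mJ_m^d/N}\lesssim h_mN_m^{-\rho},$$

which is (16).

Put $\overline Y_m=\sum_{m'\ge m}Y_{m'}$, so that $\mathbb E\overline Y_m\lesssim N^{-\rho}h_m^{1-\rho}$. Let $m(b)$ be the block of bin $b+1$, so that $H_b\asymp h_{m(b)}$. We have $|Z-1|\le\overline Y_0$. When $\overline Y_0\le1/2$, (8) therefore gives

$$\|D_b\|\le2\overline Y_{m(b)}+2H_b\overline Y_0+2\pi_b.$$

Take $\gamma=\min(\rho/2,1/\alpha)$. Using (12),

$$\min(1,e_b)\lesssim h_{m(b)}^{-\gamma}\sum_{m\le m(b)}h_m^{\gamma-1}\,\overline Y_m+\frac1{B\bar\zeta_b}.$$

This inequality also holds when $\overline Y_0>1/2$, because of the term $m=0$. Since $\gamma<\rho$, taking expectations and summing a geometric series yields

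$$\mathbb E\min(1,e_b)\lesssim\min\big(1,N^{-\rho}\bar\zeta_b^{-\alpha\rho}\big)+\frac1{B\bar\zeta_b}.$$

By Lemma 3, the risk is $O\big(\psi_{(1+\alpha_k)/(\alpha\rho)}(N^{-\rho})+1/B\big)$. The first term is the rate in Theorem 4, and $1/B\le N^{-1/2}\le N^{-\rho}$. ∎

## D Proofs of the Lower Bounds

### D.1 Perturbing One Margin

Fix $k$ and a copula satisfying condition 2, and let $S_j^0(t)=\bar t^{\,\alpha_j}$. For a $C^1$ function $\phi\ge0$ on $[0,1)$ with $\phi(0)=0$, write $[\phi](t)=\phi(t)+\bar t\,|\phi'(t)|$. Keep $S_j^\phi=S_j^0$ for $j\ne k$, and define $S_k^\phi(t)\in(0,S_k^0(t)]$ by

$$\overline C(S^\phi(t))=e^{-\phi(t)}\,\overline C(S^0(t)).\tag{17}$$

This implicit definition avoids any need to differentiate the copula density.

**Lemma 5.** *If $\sup_t[\phi](t)$ is below a sufficiently small constant and $\Lambda$ is a sufficiently large constant, then $S^\phi$ belongs to $\mathcal F_\Lambda$. The density $v_j^\phi(t)$ of $(T,\Delta)$ at $(t,j)$ depends on $\phi$ only through $\phi(t)$ and $\phi'(t)$. Moreover,*

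$$S_k^0-S_k^\phi\asymp\phi\,\bar t^{\,\alpha_k},\qquad v_j^0\asymp\bar t^{\,\alpha-1},\qquad|v_j^\phi-v_j^0|\lesssim[\phi]\,\bar t^{\,\alpha-1}.$$

*Proof.* The implicit function theorem makes $S_k^\phi$ a $C^1$ function. By (7), $\phi/\kappa\le\log(S_k^0/S_k^\phi)\le\kappa\phi$, which gives the first estimate.

Define $v_j^\phi=-\overline C_j(S^\phi)\,(S_j^\phi)'$. The second estimate follows from (6). For $j\ne k$, (7) gives $|v_j^\phi-v_j^0|\le\kappa^2\phi\,v_j^0$. Differentiating (17) gives

$$\sum_jv_j^\phi=e^{-\phi}\Big(\sum_jv_j^0+\phi'\,\overline C(S^0)\Big).$$

This proves the third estimate for $j=k$ too, as well as the claimed dependence on $\phi$.

For small $[\phi]$, it follows that $-(S_k^\phi)'=v_k^\phi/\overline C_k(S^\phi)\asymp\bar t^{\,\alpha_k-1}$. Also $S_k^\phi(0)=1$ and $S_k^\phi(1-)=0$, so $S^\phi\in\mathcal F_\Lambda$. Finally, differentiating (15) shows that $v^\phi$ is the density of $(T,\Delta)$. ∎

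### D.2 Lower Bounds in Theorems 1 and 3

Suppose that two members of a class have CJDs within $\epsilon$ in every cell. Either CJD is then an admissible input for both, so $\mathcal E_k$ is at least half the $W_1$ distance between their $k$th margins. It suffices to construct such a pair for each term of each bound.

**The term $1/B$.** Let $\vartheta(t)=t+\sin^2(\pi Bt)/(2\pi B)$. This map fixes all grid points, and $1/2\le\vartheta'\le3/2$. A common increasing time change preserves the order of the latent times, so $S^0$ and $S^0\circ\vartheta$ have the same CJD. The distance between their $k$th margins is at least a constant times

$$\int_0^{1/2}(\vartheta(t)-t)\,dt=\frac1{8\pi B}.$$

Both belong to $\mathcal F_\Lambda$ for large $\Lambda$. When all $\alpha_j=1$, both also belong to $\mathcal F_0$.

**The term $(B\epsilon)^{1/K}$.** Put $\sigma=(B\epsilon)^{1/K}/(4L)$. In both models, take all $K$ survival functions equal and decreasing linearly from $1$ to $\sigma$ on $[0,1/2]$. They then decrease linearly to zero, reaching it at time $3/4$ in one model and at time $1$ in the other. Both models lie in $\mathcal F_0$.

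The densities of $(T,\Delta)$ agree before time $1/2$. Afterwards, both lie between $0$ and $4L\sigma^K\le B\epsilon$. The CJDs are therefore within $\epsilon$, while the margins are at distance $\sigma/8$.

**The term $\psi_\theta(B\epsilon)$.** Put $y=B\epsilon$ and

$$\phi(t)=\frac{c\,t\,y}{y+\bar t^{\,\alpha-1}},$$

with $c>0$ small. Then $[\phi]\lesssim cy/(y+\bar t^{\,\alpha-1})$. Lemma 5 applies and gives $|v_j^\phi-v_j^0|\le y$, so the CJDs are within $\epsilon$. The $k$th margins are at distance at least a constant times

$$\int_0^{1/2}v^{\alpha_k}\min(1,yv^{1-\alpha})\,dv\asymp\psi_\theta(y).\qquad∎$$

### D.3 Lower Bound in Theorem 4

We use Assouad's hypercube method (see Tsybakov, 2009) on all dyadic time scales at once. Combining scales to obtain a critical logarithm is a known device; Park et al. (2026) use it for uncensored responses.

Let $P_X$ be uniform. Fix a smooth nonzero $\chi\ge0$ with support in $(1/2,1)$. Consider the pairs $(m,Q)$ with $N_m\ge1$ and $Q$ an open cube of the $m$th partition of Appendix C. For a binary array $\sigma=(\sigma_{m,Q})$, set

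$$\phi_\sigma(t|x)=c\sum_{m,Q}\sigma_{m,Q}\,\operatorname{dist}_\infty(x,Q^c)^\beta\,\chi(2^m\bar t).$$

When $d=0$, replace the distance factor by $J_m^{-\beta}$. Let the margins given $x$ be $S^{\phi_\sigma(\cdot|x)}$.

At each time at most one $m$ contributes. The sum over $Q$ is then the $\beta$th power of the distance to the complement of the selected cubes, which is $\beta$-Hölder with constant one. Thus $[\phi_\sigma]\lesssim c$, and $\phi_\sigma$ has Hölder constant $O(c)$ in $x$. By (7) and (17), $\log S_k^\phi$ is $\kappa$-Lipschitz in $\phi$. Lemma 5 now shows that Assumption 2 holds for small $c$.

The regions $Q\times\{t:2^{-m-1}<\bar t<2^{-m}\}$ are disjoint. Flipping $\sigma_{m,Q}$ changes $S_k$ and the density of $(X,T,\Delta)$ only on the corresponding region. By Lemma 5, the squared Hellinger distance for one observation is at most a constant times

$$c^2J_m^{-2\beta-d}h_m\le c^2/N.$$

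For small $c$, the two laws of the whole sample are therefore within $1/2$ in total variation.

The two versions of $S_k$ are at $L^1$ distance

$$\delta_m\asymp J_m^{-d-\beta}\,2^{-m(1+\alpha_k)}$$

on that region. By the triangle inequality, any estimator has $L^1$ risk at least $\delta_m/4$ there, on average over the two hypotheses. Averaging over $\sigma$ and summing over the regions bounds the minimax risk below by a constant times

$$\sum_{m:\,N_m\ge1}J_m^d\,\delta_m\asymp N^{-\rho}\sum_{m\ge0:\ 2^{m\alpha}\le N}2^{m(\alpha\rho-1-\alpha_k)}.$$

This has order $N^{-\rho}$, $N^{-\rho}\log N$ or $N^{-(1+\alpha_k)/\alpha}$, according as $\alpha\rho$ is less than, equal to, or greater than $1+\alpha_k$. ∎
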